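\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\paragraph}[1]{\vspace{.2cm}\noindent\emph{#1~~}}

\title{Small-world stable configurations\\ from memoryless quotas and doubling latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stable configuration of a peer-to-peer network in which all peers are acceptable to each other and low latencies are preferred. Simulations have long suggested that it is a small world. We prove that it is one when latencies are within a constant factor of a doubling metric and quotas are independent geometric variables of large enough mean.

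For any such latency matrix of aspect ratio $\Delta$, a mean quota of order $\log\log\Delta$ suffices. With probability $1-\varepsilon$, two given peers are then joined by a path with $O(\log\Delta)$ links and constant stretch, and their clustering coefficients are bounded below. The order $\log\log\Delta$ is optimal for geometric quotas. For Poisson peers on a torus of any fixed dimension, a large constant mean already puts all but an $\varepsilon$ fraction of the $n$ peers within $O(\log n)$ links of each other. As a consequence, the stable Poisson graph on the line percolates for a degree distribution with exponential tails.
\end{abstract}

\noindent\textbf{Key-words:} P2P, acyclic preferences, stable $b$-matching, small worlds, doubling metrics, percolation

\section{Introduction}

\paragraph{Motivation} A peer that can afford few connections will try to spend them on the partners with the lowest latency. When all peers do so, the network settles in a stable configuration. No participant is in charge of the long links, so it is not clear that this configuration even has a large component. Yet Gai, Lebedev, Mathieu, de Montgolfier, Reynier and Viennot~\cite{source} computed it for measured Internet latencies and found a low diameter and a high clustering coefficient. If this could be guaranteed, a designer would obtain an efficient overlay from selfish choices alone. We look for such a guarantee.

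\paragraph{Previous work} Symmetric marks give acyclic preferences, and hence a unique stable configuration~\cite{inoc,source}. Mathieu, Postelnicu and Reynier~\cite{mpr} derived a power law for link lengths under a mean-field assumption. They argued from it, and from simulations, that the small-world effect is common to distance-based preferences. The influence of variable quotas on cluster sizes was explored for global preferences in~\cite{strat}.

For Poisson points in $\RR^d$, the same graph is the stable multi-matching of Deijfen, H\"aggstr\"om and Holroyd~\cite{dhh}, which extends the matching studied in~\cite{hpps}. They proved that it has an infinite component when $d\ge2$ and quotas are large. Their argument uses only short links and does not give logarithmic distances. On the line, Deijfen, Holroyd and Peres~\cite{dhp} reduced percolation for quota $2$ to a finite estimate supported by simulation. Bj\"orklund, Falgas-Ravry and Holmgren~\cite{bfh} proved percolation for some quota distributions of infinite mean. We know of no earlier proof on the line for a distribution of finite mean.

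Sparse graphs with short routes can be built on purpose in any doubling metric~\cite{cgmz}, even without coordination~\cite{gz}. These constructions tell the peers which links to make.

\paragraph{Contribution} We leave the choice of links to the peers and act on the quotas only. Equal quotas cannot give a general guarantee: with quota $b$, well separated groups of $b+1$ peers become disjoint cliques. We use instead independent geometric quotas of mean $b$. Equivalently, after each new link a peer stops with probability $1/b$. For a complete acceptance graph, and latencies within a constant factor of a doubling metric, we prove the following.
\begin{itemize}
\item For \emph{every} such latency matrix of aspect ratio $\Delta$, a mean $b$ of order $\log\log\Delta$ suffices. Each pair of peers has, with probability $1-\varepsilon$, a route with $O(\log\Delta)$ links and constant stretch, and clustering coefficients bounded below (Theorem~\ref{th:doubling}).
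\item For geometric quotas this order is optimal, already for $n$ points of the line with polynomial aspect ratio (Theorem~\ref{th:sharp}).
\item For Poisson peers on a torus of fixed dimension $d\ge1$, a large constant mean gives distances $O(\log n)$ and clustering bounded below, outside an $\varepsilon$ fraction of the peers (Theorem~\ref{th:torus}). Percolation on the line follows (Corollary~\ref{cor:perc}).
\end{itemize}

Our routes climb through the scales, as in a skip list~\cite{pugh} or a hierarchy of nets~\cite{cgmz}. Here, however, the hierarchy is produced by the competition for partners, and the main task is to show that it exists at all scales. Nearby peers that still have free slots form a clique. A large clique has no internal link left to make, so it does not shrink by itself, and it exhausts the peers that it meets. We prove that such cliques are worn down faster than they accumulate.

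\paragraph{Roadmap} Section~\ref{sec:model} describes the model. Section~\ref{sec:density} bounds the number of peers with free slots at each scale. Section~\ref{sec:doubling} treats arbitrary doubling latencies, and Section~\ref{sec:torus} the torus. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:concl} sums up.

\section{Definition of latency-based preference systems}\label{sec:model}

\subsection{Definitions and modeling assumptions}

\paragraph{Marks} Let $(X,\rho)$ be a \emph{$D$-doubling} metric space: every ball is covered by $D$ balls of half its radius. Balls $B(x,s)$ are closed. The marks are given by any fixed symmetric function $m$ with
\[\rho(x,y)\le m(x,y)\le\lambda\rho(x,y).\]
Lower marks are preferred, and ties are broken by a fixed order on pairs. Every pair of peers is acceptable.

\paragraph{Peers} We consider two settings. In the \emph{finite setting}, $X$ is the set of peers and $n=|X|$. The number $\Delta\ge16$ bounds the aspect ratio, that is, the largest distance divided by the smallest. In the \emph{torus setting}, $X$ is the $d$-dimensional torus of side $n^{1/d}$ with the sup distance, $m$ is measurable, and the peers form a Poisson process of intensity $1$. Euclidean marks correspond to $\lambda=\sqrt d$. We write $\nu$ for the counting measure in the first setting and for the volume in the second.

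\paragraph{Memoryless quotas} The quotas $b(u)$ are independent of each other and of the positions, with $\PP(b(u)=k)=q(1-q)^{k-1}$ for $k\ge1$. Their mean is $b=1/q$.

\paragraph{Stable configuration} A set of links that respects the quotas is \emph{stable} if it leaves no blocking pair. Two unlinked peers are blocking if each has a free slot or prefers the other to one of its partners.

\paragraph{Stretch and clustering} The \emph{stretch} of a path from $u$ to $v$ is the sum of its marks divided by $m(u,v)$. The \emph{clustering coefficient of a peer} is the fraction of pairs of its neighbors that are linked, and is $0$ if it has fewer than two neighbors.

\subsection{Construction of the stable configuration}

Give each peer a sequence of independent coins that show \emph{stop} with probability $q$. Its quota is the index of its first stop. At first all peers are \emph{active}. We examine the pairs by increasing mark and apply the following rule.
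\begin{quote}
If both peers are active, link them. Each then tosses its next coin, and \emph{retires} if it shows stop.
\end{quote}
Each link is a loving pair, in the sense of~\cite{source}, of the instance that remains. The output is therefore the unique stable configuration.

A pair of mark $t$ is examined at \emph{time} $t$, and ``active at $t$'' refers to the state after all marks up to $t$ have been examined. A link made by time $t$ has length at most $t$. The \emph{residual quota} of an active peer is its number of free slots.

\subsection{Scales and constants}

Fix an integer $M\ge100\lambda$ and a constant $0<\eta\le1/8$, with $\eta\le M^{-2d}/8$ on the torus. For each integer $j$, called a \emph{level}, put
\[s_j=M^js_0,\qquad t_j=2\lambda s_j\le s_{j+1}/50,\qquad B_j(x)=B(x,s_j).\]
We constantly use the following fact, which is also behind the tail bounds in~\cite{hpps,dhp}:
\begin{equation}\label{eq:clique}
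\text{the peers of $B_j(x)$ that are active at $t_j$ are pairwise linked.}
\end{equation}
Let $\mu_j(A)$ be $q$ times the number of peers of $A$ active at $t_j$. A ball $B$ is \emph{full} if $q\nu(B)\ge\eta$. We always have $q<\eta$.

In the finite setting, $s_0$ is half the smallest distance, and $J$ is the least level with $s_J\ge\operatorname{diam}X$. Balls of level $j\le0$ contain one peer and are not full. On the torus, $n$ is large and we choose $s_0$ and $J$ so that $s_J=n^{1/d}$ and $\eta\le q(2s_0)^d<M^d\eta$. Then $B_j(x)$ is full exactly when $j\ge0$. Since $q\nu(B_1(x))\le1/8$, the Poisson tail bound gives
\begin{equation}\label{eq:poisson}
\PP\bigl(B_1(x)\text{ contains at least }k/q\text{ peers}\bigr)\le e^{-k/q}\qquad(k\ge1).
\end{equation}

Level $l$ is \emph{fed} at $x$ if $B_l(y)$ is full for some $y$ with $s_{l+4}<\rho(x,y)\le s_{l+5}$. On the torus all levels in $[0,J-9]$ are fed everywhere. Put $H=J+1$ in the finite setting and $H=9$ on the torus. In both settings, if $B_i(x)$ is full, $i\le j\le J$, and $r$ levels of $[i,j-9]$ are fed at $x$, then
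\begin{equation}\label{eq:H}
j-i+1\le H(r+1).
\end{equation}

A set is \emph{$s$-separated} if its points are more than $s$ apart. By doubling, there is $N=N(D,M)$ such that an $s_j$-separated subset of a ball of level $j+10$ has at most $N$ points. Hence any subset of such a ball is covered by $N$ balls of level $j$ centered in the subset. Define
\[U=20N,\quad K=NU,\quad \sigma=4^{-K-1},\quad c=\frac{\sigma\eta}{32},\quad c'=\frac{\sigma c}{2},\quad \theta=\frac{\sigma c'}{32\,q}.\]
Thus $\theta$ is a constant multiple of $b$. The letter $C$ denotes constants that depend only on $D,\lambda,\eta$ and $d$.

\section{Density of active peers}\label{sec:density}

A single coin can affect distant peers through a chain of links, so events in disjoint regions are not independent. We therefore prove bounds that hold whatever happens outside a region. This is in the spirit of the core matchings of~\cite{dhp}, except that our opponent cannot see future coins.

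For $\Lambda\subset X$, the \emph{game in $\Lambda$} is the construction above, run on the peers of $\Lambda$ only. An opponent sees their positions and the past tosses. At any time $t$, it may retire any peers within distance $t$ of $X\setminus\Lambda$. An \emph{event of $\Lambda$} is one determined by the peers of $\Lambda$, the links among them, and which of them are active at finitely many of the times $t_j$. Let $p_\Lambda(E)$ be the largest probability of $E$ over all strategies, the probability being also over the positions. For $\Lambda=X$ there is no opponent.

\begin{Thm}\label{th:density}
There is a constant $\theta_0$ such that, if $\theta\ge\theta_0+\log H$, the following hold for all $x\in X$ and $j\le J$.
\begin{enumerate}
\item[(a)] $p_{B(x,4s_j)}\bigl(\mu_j(B_j(x))\ge k\bigr)\le e^{-\theta k}$ for all real $k\ge U$.
\item[(b)] If $B_j(x)$ is full, then $p_{B_{j+3}(x)}\bigl(\mu_j(B(x,2s_{j+2}))<c\bigr)\le e^{-\theta}$.
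\end{enumerate}
\end{Thm}

We prove this by induction on $j$, after four lemmas. Throughout, $\theta_0$ is taken large enough in terms of the constants above. In particular $q\le1/2$.

\subsection{Three elementary lemmas}

\begin{Lem}\label{lem:product}
If $\Lambda_1,\dots,\Lambda_r\subset\Lambda$ are disjoint and $E_i$ is an event of $\Lambda_i$, then $p_\Lambda(\bigcap_iE_i)\le\prod_ip_{\Lambda_i}(E_i)$.
\end{Lem}
\begin{proof}
Fix the positions, so that each game is finite, and fix a strategy in $\Lambda$. Seen from $\Lambda_i$, a retirement caused by the opponent or by a link leaving $\Lambda_i$ is a legal move of the game in $\Lambda_i$. Let $V_i$ be the best probability of $E_i$ that can be reached from the current state of that game. Legal moves and waiting do not increase $V_i$. The examination of a pair inside $\Lambda_i$ does not increase $V_i$ in expectation, and does not affect the other games. So $\prod_iV_i$ is a supermartingale, and its final value is the indicator of $\bigcap_iE_i$. The initial value of $V_i$ depends only on the positions in $\Lambda_i$, so these values are independent.
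\end{proof}

An active peer is \emph{strong} if its residual quota exceeds $(K+1)/q$.

\begin{Lem}\label{lem:fresh}
Fix a strategy and $a>0$. The following hold, also conditionally on the history before the first selection.
\begin{enumerate}
\item[(i)] Select distinct active peers one after another, using only the past. Their residual quotas at selection are independent and geometric of mean $1/q$. The probability that at least $a/q$ are selected and fewer than $\sigma a/(2q)$ are strong at selection is at most $e^{-\sigma a/(8q)}$.
\item[(ii)] Select tosses before they are made, using only the past. The probability that at least $a/q^2$ are selected and fewer than $a/(2q)$ of them are stops is at most $e^{-a/(8q)}$.
\end{enumerate}
\end{Lem}
\begin{proof}
The unused coins of a newly selected peer are independent of the past and of all coins of the peers selected before. The peer is strong with probability at least $(1-q)^{(K+1)/q}\ge\sigma$. Extend the sequence by independent copies if it ends, and apply Chernoff's bound to its first $\lceil a/q\rceil$ terms. Part (ii) is proved in the same way.
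\end{proof}

For a finite set $A\subset X$, call $h$ a \emph{scale} of $y\in A$ if $s_h<\rho(y,y')\le s_{h+1}$ for some $y'\in A$.

\begin{Lem}\label{lem:count}
If each point of $A$ has at most $r$ scales, then $|A|\le N^r$.
\end{Lem}
\begin{proof}
We use induction on $r$, the case $|A|\le1$ being clear. Let $s_h<\operatorname{diam}A\le s_{h+1}$. Each point is at distance at least $\frac12\operatorname{diam}A$ from another one, so it has a scale at least $h-1$. Split $A$ into at most $N$ parts of diameter at most $2s_{h-2}$. Within its part, each point has lost that scale.
\end{proof}

\subsection{Good levels}

A peer active at $t_l$ is \emph{$l$-tough} if it is still active at $t_{l+7}$, or if it makes more than $(K+1)/q$ links during $(t_l,t_{l+7}]$. A level $l\ge0$ is \emph{good} at $x$ if:
\begin{enumerate}
\item[(G1)] $\mu_l(B_{l+8}(x)\setminus B_l(x))\le K$;
\item[(G2)] $B_{l+3}(y)$ contains at least $c'/q$ peers that are $l$-tough, whenever $B_l(y)$ is full and $s_{l+4}<\rho(x,y)\le s_{l+7}/2$;
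\item[(G3)] if $\mu_l(B_l(x))\ge1$, then $B_l(x)$ contains an $l$-tough peer.
\end{enumerate}
The clique in the central ball $B_l(x)$ may be arbitrarily large. Up to time $t_{l+7}$, the partners of a peer of $B_{l+7}(x)$ lie in $B_{l+8}(x)$. So (G1) has the following consequence.
\begin{enumerate}
\item[(T)] If $l$ is good at $x$ and an $l$-tough peer of $B_{l+7}(x)$ retires by time $t_{l+7}$, then it has made more than $1/q$ links with peers of $B_l(x)$ since $t_l$. In particular $\mu_l(B_l(x))>1$.
\end{enumerate}

\begin{Lem}\label{lem:good}
Let $I$ be a set of $r\ge1$ levels in $[0,L]$, and suppose that (a) and (b) hold at all levels up to $L$. Under any strategy in a set $\Lambda\supset B_{L+9}(x)$, the probability that at least $r/2$ levels of $I$ are not good at $x$ is at most $e^{-\theta r/40}$.
\end{Lem}
\begin{proof}
For $l\in I$, take a maximal $s_{l+2}$-separated subset $F_l$ of the points $y$ considered in (G2). It has at most $N$ points. Call $l$ \emph{calm} if (G1) holds and $\mu_l(B(y,2s_{l+2}))\ge c$ for all $y\in F_l$.

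Cover the annulus in (G1) by $N$ balls of level $l-1$ centered in it. Apply (a) to these balls, using $\mu_l\le\mu_{l-1}$, and apply (b) to the points of $F_l$. All the games involved take place inside
\[R_l=B(x,2s_{l+8})\setminus B(x,s_l/2).\]
Hence $p_{R_l}(l\text{ is not calm})\le2Ne^{-\theta}$. For levels congruent modulo $9$ the sets $R_l$ are disjoint, so these bounds multiply by Lemma~\ref{lem:product}.

Now condition on the history up to $t_l$, and suppose that $l$ is calm. The opponent cannot reach $B_{l+7}(x)$ by time $t_{l+7}$, so the peers of this ball that are strong at $t_l$ are $l$-tough. Each ball $B_{l+3}(y)$ in (G2) contains a ball $B(y',2s_{l+2})$ with $y'\in F_l$. By Lemma~\ref{lem:fresh}(i), $l$ fails to be good with conditional probability at most $(N+1)e^{-\theta}$. The outcome is known at $t_{l+7}$, so these bounds also multiply over levels congruent modulo $9$.

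If $r/2$ levels are not good, then at least $r/36$ of them are congruent modulo $9$ and fail in the same one of these two ways. This has probability at most $2\cdot2^r(2Ne^{-\theta})^{r/36}\le e^{-\theta r/40}$.
\end{proof}

\subsection{Large cliques do not last}

\begin{proof}[Proof of Theorem~\ref{th:density}(a)]
For $j\le0$ the claim is trivial in the finite setting, and follows from~\eqref{eq:poisson} on the torus. Let $j\ge1$, assume (a) and (b) below level $j$, and fix a strategy in $B(x,4s_j)$.

For $0\le i\le j$, fix a maximal $s_i$-separated set $\Gamma_i\subset X$. The \emph{net balls} $B_i(y)$, $y\in\Gamma_i$, cover $X$. A \emph{candidate} is a pair $(i,y)$ with $y\in\Gamma_i$, $\rho(x,y)\le2s_j$, and $W=B_i(y)$ full. We attach two events to it.
\begin{itemize}
\item \emph{Birth:} $W$ contains at least $k/(2Nq)$ peers which, if $i\ge1$, are active at $t_{i-1}$ with residual quota above $k/(2q)$.
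\item \emph{Survival:} $\mu_j(W)\ge1$.
\end{itemize}

\emph{Step 1: if $\mu_j(B_j(x))\ge k$, both events occur for some candidate.} Let $S$ be the clique of peers of $B_j(x)$ active at $t_j$. Some net ball of level $j$ holds at least $|S|/(2N)$ of them. Let $W=B_i(y)$ be a net ball with this property and with $i\ge0$ minimal. Since $k/(2N)\ge1$, it gives a candidate that survives. For $i=0$, birth is immediate. For $i\ge1$, a ball of radius $t_{i-1}$ meets at most $N$ net balls of level $i-1$, so it holds fewer than $|S|/2$ peers of $S$. Each peer of $S$ therefore makes more than $k/(2q)$ links after $t_{i-1}$, which gives birth.

\emph{Step 2: birth has probability at most $(N+1)e^{-4\theta k}$.} For $i=0$, birth is impossible in the finite setting, and we use~\eqref{eq:poisson} on the torus. For $i\ge1$, (a) at level $i-1$ gives $\mu_{i-1}(W)\le4kN$, except with probability $Ne^{-4\theta k}$. Given the history up to $t_{i-1}$, the residual quotas exceed $k/(2q)$ independently, each with probability at most $2e^{-k/2}$. A binomial variable of mean $\alpha$ reaches $z$ with probability at most $(e\alpha/z)^z$. Birth then has conditional probability at most
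\[\bigl(16eN^2e^{-k/2}\bigr)^{k/(2Nq)}\le e^{-k/(2Nq)}\le e^{-4\theta k}.\]

\emph{Step 3: survival through many fed levels is unlikely.} Let $r$ be the number of levels in $[i,j-9]$ fed at $y$. Put $\gamma=c'/14$ and $r_0=16NU/\gamma$. We claim that
\begin{equation}\label{eq:survival}
\PP(\text{survival})\le(2N)^{-2r}\qquad\text{if }r\ge r_0.
\end{equation}
By Lemma~\ref{lem:good} and (a), except with probability $e^{-\theta r/40}+Ne^{-\theta\gamma r/(16N)}$, at least half of these $r$ levels are good at $y$ and
\begin{equation}\label{eq:initial}
\mu_i(B_{i+1}(y))<\gamma r/16 .
\end{equation}
Assume this, and assume that $W$ has at least $1/q$ \emph{survivors}, that is, peers active at $t_j$. Call a toss \emph{central} if, for some $l\in[i,j-9]$, it is made during $(t_l,t_{l+7}]$ by a peer of $B_l(y)$.

Let $l$ be fed and good. By (G2), $B_{l+7}(y)$ contains at least $c'/q$ peers that are $l$-tough and farther than $t_l$ from $B_l(y)$. Each of them makes at least $1/q$ links with $B_l(y)$ during $(t_l,t_{l+7}]$. Indeed, (T) applies if it retires by $t_{l+7}$, and otherwise it is linked to all survivors by~\eqref{eq:clique}. A given time lies in at most seven such intervals. Hence there are at least $\gamma r/q^2$ central tosses.

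Let $g/q$ be the number of peers outside $B_{i+1}(y)$ that make a central toss. Each of them lies in some $B_l(y)$ and is active at $t_l$, so it is linked to all survivors. These links are longer than $t_i$. Thus the peers of $W$ make at least $g/q^2$ tosses after $t_i$. Recall that a peer obtains at most one stop.
\begin{itemize}
\item If $g\ge\gamma r/8$, the peers of $W$ make at least $\gamma r/(8q^2)$ tosses after $t_i$. By~\eqref{eq:initial}, fewer than $\gamma r/(16q)$ are stops.
\item If $g<\gamma r/8$, then by~\eqref{eq:initial} fewer than $\gamma r/(2q)$ central tosses are stops.
\end{itemize}
By Lemma~\ref{lem:fresh}(ii), each case has probability at most $e^{-\gamma r/(64q)}$. For $\theta_0$ large, this proves~\eqref{eq:survival}.

\emph{Step 4: summing over candidates.} Fix $i$ and $r$, and let $A$ be the set of centers of the corresponding candidates. The scales of $y\in A$ lie in $[i,j]$. If $h\in[i+4,j-5]$ is one of them, then level $h-4$ is fed at $y$. So $y$ has at most $r+9$ scales, and $|A|\le N^{r+9}$ by Lemma~\ref{lem:count}. By~\eqref{eq:H}, at most $H(r+1)$ values of $i$ occur for a given $r$.

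For $r<r_0$ we use the bound of Step 2. For $r\ge r_0$ we use the geometric mean of the bounds of Steps 2 and 3. Altogether,
\[\PP\bigl(\mu_j(B_j(x))\ge k\bigr)\le CHe^{-2\theta k}\sum_{r\ge0}(r+1)2^{-r}\le e^{-\theta k}.\qedhere\]
\end{proof}

\subsection{Active peers do not die out}

\begin{proof}[Proof of Theorem~\ref{th:density}(b)]
Here $j\ge0$, since $B_j(x)$ is full. We may use (a) up to level $j$ and (b) below it. Fix a strategy in $B_{j+3}(x)$. Up to time $t_j$, the opponent cannot reach any peer considered below.

Start from $B_j(x)$. As long as possible, replace the current ball by a full ball of the next lower level centered in it. We end with a full ball $B_h(z)$, where $h\ge0$ and $\rho(x,z)\le2s_j$. On the torus $h=0$. For $i\le j$ put
\[Y_i=\{\text{peers that lie in $B_{l+2}(z)$ and are active at $t_l$, for some }l\in[i,j]\}.\]
These sets decrease as $i$ grows. Call $Y_i$ \emph{large} if $|Y_i|\ge\eta/(16q)$.

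\emph{Step 1: there is a deterministic $i_0\in[j-CH,j]$ such that $Y_{i_0}$ is large, except with probability $3e^{-2\theta}$.} Put $r_1=\lceil4/c'\rceil\ge80$.

Suppose first that at least $r_1$ levels of $[h,j-9]$ are fed at $z$. Let $I$ consist of the highest $r_1$ of them, and put $i_0=\min I$. By Lemma~\ref{lem:good}, at least half of $I$ is good at $z$, except with probability $e^{-2\theta}$. If $\mu_l(B_l(z))>1$ for some $l\in I$, then $Y_{i_0}$ is large. Otherwise, by (G2) and (T), each good $l\in I$ provides $c'/q$ peers that are active at $t_{l+7}$ and at distance between $s_{l+4}/2$ and $2s_{l+5}$ from $z$. They belong to $Y_{l+4}\subset Y_{i_0}$, and each peer is provided at most twice. So $|Y_{i_0}|\ge r_1c'/(4q)\ge1/q$.

If fewer levels are fed, put $i_0=h-2$. We claim that $B_h(z)$ contains at least $\eta/(2q)$ peers, each with at most $1/q$ peers within distance $t_{h-2}$. In the finite setting this holds because the descent stopped at $B_h(z)$. On the torus it holds except with probability $2e^{-2\theta}$, by~\eqref{eq:poisson} and the Poisson lower tail. Each of these peers independently has quota above $1/q$ with probability at least $1/4$, and in that case belongs to $Y_{h-2}$. Chernoff's bound shows that $Y_{h-2}$ is large, except with further probability $e^{-2\theta}$.

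In both cases $j-i_0\le CH$ by~\eqref{eq:H}.

\emph{Step 2: the last large set leaves enough active peers.} Say that a peer \emph{enters} $Y_i$ at the first time $t_l$, $l\ge i$, at which it qualifies. By Step 1, (a) and Lemma~\ref{lem:fresh}(i), the following hold for all $i\in[i_0,j]$, except with total probability $CHe^{-2\theta}\le e^{-\theta}$:
\begin{itemize}
\item $Y_{i_0}$ is large, and $\mu_i(B(z,2s_{i+2}))\le K$;
\item if $Y_i$ is large, at least $c/q$ of its peers are strong when they enter it.
\end{itemize}
Let $i$ be maximal such that $Y_i$ is large, and let $v$ enter $Y_i$ at $t_l$. We count the links of $v$ during $(t_l,t_j]$. Its partners during $(t_l,t_{l+1}]$ lie in $B(z,2s_{l+2})$ and are active at $t_l$, so there are at most $K/q$ of them. For $l<l'<j$, a partner during $(t_{l'},t_{l'+1}]$ is active at $t_{l'}$ and lies within $s_{l+2}+t_{l'+1}\le s_{l'+2}$ of $z$. It thus belongs to $Y_{i+1}$, which is not large.

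So $v$ makes fewer than $(K+1)/q$ links during $(t_l,t_j]$. If it was strong at $t_l$, it is active at $t_j$. Since $Y_i\subset B(x,2s_{j+2})$, this proves (b) and closes the induction.
\end{proof}

\section{Stable configurations for doubling latencies}\label{sec:doubling}

We now turn the density bounds into routes. No assumption is made on how evenly the peers are spread.

\begin{Thm}\label{th:doubling}
For all $D,\lambda$ and $\varepsilon\in(0,1)$ there is $C$ with the following property. In the finite setting, let the quotas be memoryless with $C\log\log\Delta\le b\le n$. Then, for any two distinct peers $u$ and $v$, with probability at least $1-\varepsilon$:
\begin{enumerate}
\item[(i)] the stable configuration has a path from $u$ to $v$ with at most $C\log\Delta$ links and stretch at most $C$;
\item[(ii)] the clustering coefficients of $u$ and $v$ are at least $1/C$.
\end{enumerate}
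\end{Thm}
\begin{proof}
Take $\eta=\varepsilon/8$. Since $H=O(\log\Delta)$, the assumption on $b$ lets us apply Theorem~\ref{th:density} and make $He^{-\theta}$ as small as we wish. Let $i=i(u)$ be the least level at which $B_i(u)$ is full. We have $1\le i\le J$, because $b\le n$.

\emph{Hubs.} A \emph{$j$-hub} of $u$ is a peer of $B_{j+3}(u)$ that is strong at $t_j$. By Theorem~\ref{th:density} and Lemma~\ref{lem:fresh}(i), except with probability $CHe^{-\theta}\le\eta$, the peer $u$ has at least $c'/q$ $j$-hubs for each $j\in[i,J]$, and
\begin{equation}\label{eq:column}
\mu_j(B_{j+8}(u))\le K\qquad(i-2\le j\le J).
\end{equation}
By~\eqref{eq:column}, a $j$-hub is still active at $t_{j+4}$. By~\eqref{eq:clique}, a $j$-hub and a $(j+1)$-hub are then equal or linked, with mark at most $t_{j+4}$.

\emph{Reaching a hub.} Except with probability $2\eta$, we have $\eta/q<b(u)<1/(\eta q)$. Then $u$ has at least $c'/(2q)$ neighbors by time $t_{i+3}$: either it has filled its quota, or it is linked to all its $i$-hubs other than itself. Select each neighbor acquired by that time just before its link to $u$ is made. By Lemma~\ref{lem:fresh}(i), at least $\sigma c'/(4q)$ of them are strong at selection, except with probability $e^{-2\theta}\le\eta$.

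Let $w\in B_{i+4}(u)$ be one of these strong neighbors, and consider its links from selection until $t_{i+4}$. If such a link is made by $t_{i-2}$, so is the link $uw$, and the partner lies in $B_{i-1}(u)$, which is not full. The later partners lie in $B_{i+6}(u)$ and are active at $t_{i-2}$. By~\eqref{eq:column}, there are fewer than $(K+1)/q$ links in all, so $w$ is active at $t_{i+4}$.

Hence the strong neighbors of $u$ form a clique together with its $i$-hubs. As $b(u)<1/(\eta q)$, this gives (ii) for $u$. We impose the same events for $v$, for a total failure probability of at most $8\eta$.

\emph{The route.} By symmetry assume $i=i(u)\ge i(v)$. If $m(u,v)\le s_{i-2}$, the peers that $u$ or $v$ prefers to the other lie in $B_{i-1}(u)$. There are fewer than $\eta/q$ of them, so $u$ and $v$ are linked.

Otherwise, let $j\ge i$ be the least level with $s_j\ge\rho(u,v)$. Then $j\le J$ and $s_j\le M^2m(u,v)$. A $j$-hub of $u$ and a $j$-hub of $v$ both lie in $B_{j+4}(u)$, so they are equal or linked. Go from $u$ to a strong neighbor, climb through hubs of $u$ up to level $j$, and descend to $v$ in the same way. This path has $O(J)$ links. Its marks are bounded by two geometric progressions, with sum $O(t_{j+4})=O(m(u,v))$.
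\end{proof}

The condition on $b$ has the right order. The obstruction is that latencies can imitate global preferences over many scales.

\begin{Thm}\label{th:sharp}
For infinitely many $n$ there is a set of $n$ points of $\RR$, with aspect ratio at most $n^3$, such that the following holds. If marks are distances and quotas are memoryless with $2\le b\le\frac1{16}\log\log n$, the probability that two uniformly chosen peers are in the same component tends to $0$ as $n\to\infty$.
\end{Thm}
\begin{proof}
Let $n=h2^h$, and take the points $3^{h+1}g+3^k$ with $1\le g\le2^h$ and $1\le k\le h$. The aspect ratio is at most $6^h\le n^3$. Points with the same $g$ form a \emph{group}. Pairs within a group are examined before all other pairs, in increasing order of their larger index $k$.

Fix a group. Let $A_k$ be the number of active peers among its first $k$, once the pairs among them have been examined. If $A_k=0$, these $k$ peers are never linked to any other peer. The sequence $(A_k)$ is a Markov chain: a newcomer links to the active peers in turn, until it retires or has met them all.

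From state $a$, the newcomer stays active with probability $(1-q)^a$. Each link involves one toss on each side, so the older peers and the newcomer have the same expected number of stops. The drift is therefore $2(1-q)^a-1$, which is below $-1/4$ for $a\ge b$. So the chain reaches $[0,b]$ from $a$ in expected time at most $4a$.

For $1\le a\le b$, the chain decreases if the first stop of an older peer comes at link $i$ and that of the newcomer at link $i'$, with $i\le i'\le a$. This has probability
\[\sum_{1\le i\le i'\le a}q^2(1-q)^{i+i'-2}\ge\frac{(a/b)^2}{32}.\]
From $[0,b]$, an uninterrupted descent to $0$ thus has probability at least $\prod_{1\le a\le b}(a/b)^2/32\ge e^{-6b}$. A failed attempt takes at most $b$ steps and ends in a state at most $b+1$. The expected time to hit $0$ from any state $a$ is therefore at most
\[4a+5(b+1)e^{6b}\le4a+e^{8b}\le4a+\sqrt h,\]
where we used $\log n\le h$ for large $h$.

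The peers counted by $A_k$ form a clique, so $A_k$ is at most the largest quota of the group, whose mean is $O(b\log h)$. By Markov's inequality, the chain visits $0$ between steps $h-\lceil h^{3/4}\rceil$ and $h$ with probability $1-O(h^{-1/4})$. Hence a random peer is in a component of size at most $h=o(n)$ with probability $1-O(h^{-1/4})$.
\end{proof}

\section{Stable configurations on the torus}\label{sec:torus}

When $b$ is constant, we can no longer ask that every scale along a route behave well. On the torus, a defective scale can be bypassed through lower ones, even in dimension one.

\begin{Thm}\label{th:torus}
For all $d\ge1$, $\lambda\ge1$ and $\varepsilon\in(0,1)$ there are $b_0$ and $C$ with the following property. In the torus setting, let the quotas be memoryless with a fixed mean $b\ge b_0$. With probability tending to $1$ as $n\to\infty$, there is a set of at least $(1-\varepsilon)n$ peers such that any two of them are joined by a path of at most $C\log n$ links, and each has clustering coefficient at least $1/C$.
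\end{Thm}

Partition the torus into nested cubes, those of level $j$ having side $s_j$. A \emph{pair} of cubes consists of two cubes of the same level that share a face. The \emph{leader} of a cube containing peers is its peer that stays active longest, with ties broken by a fixed order. It is also the leader of every smaller cube that contains it. We first connect the leaders of a pair at a good level, then repair the other pairs, and finally bound the cost of the repairs.

\begin{Lem}\label{lem:pair}
Let $Q,Q'$ be a pair of level $j$, with $6\le j<J$. If level $l=j-6$ is good at some $x\in Q\cup Q'$, then both cubes have leaders, and these are at most $6$ links apart.
\end{Lem}
\begin{proof}
Put $Z=B_l(x)$. The cube $Q$ contains a ball $B_{l+3}(y)$ with $\rho(x,y)\ge s_j/3$. By (G2), it contains an $l$-tough peer farther than $s_j/4\ge t_{l+5}$ from $Z$. By (T), this peer is active at $t_{l+5}$, and hence so is the leader $w$ of $Q$. The same holds for $Q'$.

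If $\mu_l(Z)<1$, then by (T) both tough peers are active at $t_{l+7}$. So are both leaders, which are therefore linked.

Otherwise (G3) gives an $l$-tough peer $z\in Z$. It has no link left to make in $Z$ after $t_l$, so by (T) it is active at $t_{l+7}$. It suffices to show that $w$ is at most $3$ links from $z$. If $w\in B_{l+5}(x)$, this follows from~\eqref{eq:clique}. If not, (G2) gives an $l$-tough peer $v\in B_{l+3}(w)$. It is farther than $t_{l+3}$ from $Z$, so it is active at $t_{l+3}$, and thus equal or linked to $w$. If $v$ is active at $t_{l+7}$, it is linked to $z$. Otherwise, by (T), it is linked to a peer of $Z$ that was active at $t_l$, and this peer is equal or linked to $z$.
\end{proof}

Let $P$ be a cube of level $j+1$, with $6\le j<J$. For $1\le r\le j-5$, let $X_r(P)$ count the cubes of level $j-r+1$ in $P$ at whose center none of the $r$ levels $j-r-5,\dots,j-6$ is good.

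\begin{Lem}\label{lem:repair}
If $X_{j-5}(P)=0$, then all cubes of level $j$ in $P$ have leaders, and any two of these are at most $C\bigl(1+\sum_rX_r(P)\bigr)$ links apart.
\end{Lem}
\begin{proof}
Call a pair of level $i\ge6$ \emph{bad} if level $i-6$ is good at no point of its union. Build a family of pairs, starting from all pairs of level $j$ in $P$. For each bad pair of level $i>6$ in the family, add all pairs of level $i-1$ contained in its union.

A bad pair of level $i$ in the family lies in bad pairs of all levels from $i$ to $j$. Its cubes are therefore counted by $X_{j-i+1}(P)$. So the family has at most $C(1+\sum_rX_r(P))$ members, and it has no bad pair of level $6$.

For each pair of the family that is not bad, take the path given by Lemma~\ref{lem:pair}. Let $G$ be the union of these paths. By induction on the level, every pair of the family has two leaders connected in $G$. Indeed, the subcubes of a bad pair are connected through pairs of the family, and the leader of a cube is the leader of one of its subcubes. Finally, $G$ has at most six links per member of the family.
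\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:torus}]
We choose $\eta$ small in terms of $d,\lambda,\varepsilon$, and then $b_0$ large. Since $H=9$, Theorem~\ref{th:density} applies. Put $\delta=e^{-\theta/40}$, and let $n_j=M^{d(J-j-1)}$ be the number of cubes of level $j+1$.

\emph{Cost of the repairs.} Fix $j$ and $r$. The event that a cube with center $x$ is counted by $X_r$ is an event of $B_{j+3}(x)$. By Lemma~\ref{lem:good}, its value $p_{B_{j+3}(x)}$ is at most $\delta^r$. Each such ball meets at most $CM^{dr}$ others. We can thus split the cubes into $CM^{dr}$ classes, with disjoint balls within each class. A class has at most $n_j$ members.

Let $Y$ be the number of counted cubes in one class. Then $\EE Y\le n_j\delta^r$. By Lemma~\ref{lem:product}, $\PP(Y\ge k)\le(en_j\delta^r/k)^k\le2^{-k}$ for integers $k>6n_j\delta^r$. Hence
\[\EE\,(Y-6n_j\delta^r)^+\le\min(1,n_j\delta^r)\le(n_j\delta^r)^{1/2}.\]
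Summing over the classes gives variables $R_{j,r}\ge0$ such that
\[\frac1{n_j}\sum_PX_r(P)\le C(M^d\delta)^r+R_{j,r},\qquad \EE R_{j,r}\le Cn_j^{-1/2}(M^d\delta^{1/2})^r.\]
Take $b_0$ so large that $M^d\delta^{1/2}\le1/2$ and $\sum_{r\ge1}C(M^d\delta)^r\le\eta$. As $J\to\infty$, we then have $\sum_{j,r}\EE R_{j,r}=O(1)$ and $\sum_j\EE R_{j,j-5}\to0$.

For a cube of level $6$, let $P_7,\dots,P_J$ be the larger cubes that contain it, and consider
\[\sum_{j=6}^{J-1}\sum_rX_r(P_{j+1})\qquad\text{and}\qquad\sum_{j=6}^{J-1}X_{j-5}(P_{j+1}).\]
With probability tending to $1$, the averages of these sums over the cubes of level $6$ are at most $2\eta J$ and $2\eta$. Then, outside a fraction $4\eta$ of \emph{exceptional} cubes, the first sum is at most $J$ and the second is $0$. By Lemma~\ref{lem:repair}, the leader of a cube that is not exceptional is at most $CJ=O(\log n)$ links from the leader of the torus.

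\emph{Choice of the peers.} We discard four sets of peers. The bounds on their sizes hold with probability tending to $1$.
\begin{itemize}
\item The peers of exceptional cubes. The cubes have independent Poisson populations of mean $s_6^d\ge1$, whose squares average at most $3s_6^{2d}$. By Cauchy--Schwarz, we discard at most $4\sqrt\eta\,n$ peers.
\item The peers whose quota is at most the number of other peers within distance $t_6$. Their expected number is at most $q(2t_6)^dn\le M^{8d}\eta n$. The condition has bounded range, so the variance is $O(n)$, and we discard at most $2M^{8d}\eta n$ peers.
\item The peers with quota above $b/\eta$. There are at most $2\eta n$ of them.
\item The remaining peers of the cubes of level $6$ in which fewer than $\eta s_6^d$ peers remain. There are at most $\eta n$ of them.
\end{itemize}
For $\eta$ small, at least $(1-\varepsilon)n$ peers are kept. They are active at $t_6$, so those of one cube form a clique together with its leader. This gives the bound on distances. Each kept peer also lies in a clique of size at least $\eta s_6^d\ge\eta^2b\ge4$, and has degree at most $b/\eta$. Its clustering coefficient is therefore at least $\eta^6/4$.
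\end{proof}

In~\cite{source}, clustering is measured by the fraction of linked pairs among the pairs with a common neighbor. This fraction also stays bounded away from $0$ as $n\to\infty$. Indeed, each kept peer lies in a triangle, while at most $\sum_ub(u)^2=O(b^2n)$ pairs have a common neighbor.

\begin{Cor}\label{cor:perc}
For every $d\ge1$ and $\varepsilon\in(0,1)$, and every large enough $b$, the stable multi-matching of a Poisson process in $\RR^d$ with independent geometric degrees of mean $b$ almost surely has an infinite component. A typical point lies in an infinite component with probability at least $1-\varepsilon$.
\end{Cor}
\begin{proof}
We use two facts from~\cite[Section 2.2]{dhh}. Almost surely, the stable multi-matching exists, is unique and fills all quotas. Almost surely, there is no infinite sequence of Poisson points whose consecutive distances decrease strictly.

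Add a point at the origin. Whether a pair is linked is determined by the quotas and by the status of the shorter pairs that share an endpoint with it. By K\"onig's lemma, this recursion involves finitely many pairs. So if the component of the origin is finite, it is also a component on the torus made from any large enough box centered at the origin.

By Theorem~\ref{th:torus} and Mecke's formula, the origin has fewer than $(1-\varepsilon)n$ peers in its component on the torus with probability at most $\varepsilon+o(1)$. By Fatou's lemma, its component in $\RR^d$ is finite with probability at most $\varepsilon$. Ergodicity gives the almost sure statement.
\end{proof}

\section{Discussion and future work}\label{sec:disc}

\paragraph{Triangle inequality} Round-trip times are not a metric. Fraigniaud, Lebhar and Viennot~\cite{flv} model them by \emph{inframetrics}, which satisfy $m(x,z)\le A\max(m(x,y),m(y,z))$ for a constant $A$. Theorem~\ref{th:doubling} covers every inframetric whose balls have the doubling property. Indeed, for some $\alpha=\alpha(A)\in(0,1]$, the function $m^\alpha$ is within a constant factor of a metric~\cite[Proposition 14.5]{heinonen}, and this metric is doubling. The marks $m$ and $m^\alpha$ give the same preferences. Stretch remains bounded, since $\sum m\le(\sum m^\alpha)^{1/\alpha}$ along any path.

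\paragraph{Equal quotas} Our proofs rely on memorylessness. They do not decide whether equal constant quotas give logarithmic distances for Poisson peers, which is the setting closest to the simulations of~\cite{source,mpr}. Theorem~\ref{th:sharp} is also specific to geometric quotas, and another distribution might need a smaller mean.

\paragraph{Constants and routing} Our constants are far too large to say anything about a few thousand peers. The results concern most pairs of peers, because some peers can end up in small components. We also prove only that short routes exist. Finding them from local information is a natural next question.

\section{Conclusion}\label{sec:concl}

When latencies are close to a doubling metric and all peers accept each other, memoryless quotas are enough for selfish partner selection to produce a small world. In the worst case, the mean quota that this requires has order exactly $\log\log\Delta$. For Poisson peers on a torus, a large constant is enough in every dimension. The peers need no coordinates and no assigned ranks: the hierarchy that carries the short routes arises from stability and from one coin toss per peer and per link.

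\end{document}
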